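# Necessary Optimality Conditions for Directionally Convex Discrete Systems with Discontinuous Control Region

Claude

*Autonomous unpublished manuscript*

Doležal's discrete maximum principle requires a smooth selection of the control region through every admissible point. We retain directional convexity and conical approximations of the state constraints, but require only one selection, which passes through the optimal point and may be one-sided. The region may thus depend discontinuously on the state. The Hamiltonian is still maximized over the whole region, and the adjoint equation changes only at stages where a control that can be lost ties, exactly or asymptotically, with the optimal one. No selection is needed if the region is given by a maximal monotone operator, the data are continuous and differentiable at the optimum, the dynamics are affine in the control and the cost is convex in it. For subdifferentials of polyhedral functions we find the strongest adjoint condition that can accompany the maximum condition.

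## 1. INTRODUCTION

This paper extends the discrete maximum principle to control regions that jump when the state moves. Such regions describe relays, dry friction, unilateral contact, optimal replies of a second player, and operating modes available on only one side of a threshold.

Doležal [1, Theorem 3], building on Canon, Cullum and Polak [2] and on Boltyanskii [3], proved the principle for directionally convex systems having a locally smooth selection through every admissible pair of state and control. Later work relaxed smoothness in several ways. Halkin [4] obtained a multiplier rule for continuous data differentiable at one point, and Ioffe [5] obtained one with small convex subdifferentials. For recent discrete principles on manifolds and on an infinite horizon see [7; 8].

Mordukhovich's theory admits any region with closed graph and gives an adjoint inclusion in terms of limiting normals. The maximum condition follows from it when the region is convex-valued and *inner semicontinuous* [6, Theorem 1.34 and Chapter 6]. This hypothesis, like Doležal's, forbids the sudden loss of a control, and Example 1 shows that it cannot simply be omitted. For sweeping processes, where it fails, the discrete maximum condition of [9] is taken over the fixed set of ordinary controls.

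The closest result known to us is due to Harder [10]. For smooth programs with finitely many scalar complementarity constraints, under a Guignard-type qualification, he showed that a multiplier of Mordukhovich type can be chosen to satisfy the sign conditions of a prescribed branch. His proof uses the Poincaré–Miranda theorem. Additional multipliers attached to degenerate controls also occur in the Dubovitskii–Milyutin theory of mixed constraints; see [12], and [11] for discrete problems.

As in [1], we pass through mathematical programming. Section 2 gives a multiplier rule in which the cone of state variations depends on the multiplier. The use of a fixed point theorem follows [2; 4], and the mixing of selections comes from [1]. The new point is that a variation has to preserve only a control that improves the Hamiltonian for the multiplier in question.

Section 3 states the control problem. Our main result, Theorem 2 in Section 4, assumes directional convexity, tents for the state constraints and one selection through the optimal point. It assumes nothing about the continuity of the region elsewhere, and it contains [1, Theorem 3].

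Section 5 treats regions given by arbitrary maximal monotone operators, with dynamics affine and cost convex in the control. We show that the adjoint relation of Clarke type, familiar from conic complementarity problems [13], holds with the same multiplier as the maximum condition. This extends Harder's conclusion from the normal cone of an orthant to all such operators. For polyhedral subdifferentials we also prove that a refined relation is best possible. Section 6 contains two examples.

## 2. PRELIMINARY RESULTS

Juxtaposition of two vectors denotes their scalar product, and multipliers act on matrices as rows. For a convex cone $C$ put $C^\circ=\{p: pe\le0 \text{ for all } e\in C\}$. The metric projection onto a closed convex set $D$ is $\Pi_D$. We use two classical facts.

- A lower semicontinuous mapping from a compact metric space to the nonempty closed convex subsets of $\mathbb R^l$ has a continuous selection through any given point of its graph (Michael [14]).
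- A continuous map $\Theta$ from the closed unit ball of $\mathbb R^d$ to $\mathbb R^d$ has a zero if $\chi\Theta(\chi)>0$ whenever $|\chi|=1$ (a form of Brouwer's theorem).

Let $\hat z=(\hat x,\hat y)\in\Omega\subset\mathbb R^n\times\mathbb R^m$, where $n$ or $m$ may be zero. Write $\Omega(x)=\{y:(x,y)\in\Omega\}$ for the fibre over $x$, and put
$$N=\{q: q(y-\hat y)\le0\ \text{ for all } y\in\Omega(\hat x)\}. \tag{2.1}$$
The inclusion $q\in N$ will become the maximum condition.

**Definition 1.** A *cone field* assigns to each $q\in\mathbb R^m$ a closed convex cone $E(q)\subset\mathbb R^l$ in a lower semicontinuous way: if $b\in E(q)$ and $q_i\to q$, then $\operatorname{dist}(b,E(q_i))\to0$.

**Definition 2.** Let $E$ be a cone field and $\mathcal P$ a nonempty compact convex set of $(n+m)\times l$ matrices. We call $(\mathcal P,E)$ a *fibre approximation* to $\Omega$ at $\hat z$ if the following holds. Take any $\eta>0$, any closed Euclidean ball $B$, and any continuous maps $\nu=(p,q):B\to\mathbb R^n\times\mathbb R^m$ and $b:B\to\mathbb R^l$ with $b\in E(q)$ on $B$. Then for all small $t>0$ there are continuous maps $w_t:B\to\mathbb R^{n+m}$, bounded uniformly in $t$, such that at every point of $B$
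$$\hat z+tw_t\in\Omega,\qquad \nu w_t\ge\min_{P\in\mathcal P}\nu Pb-\eta, \tag{2.2}$$
$$\nu w_t\ge1/\eta\quad\text{if }\operatorname{dist}(q,N)\ge\eta. \tag{2.3}$$

Our *basic problem* is to minimize $\varphi(z)$ subject to $r(z)=0\in\mathbb R^d$ and $z=(z_1,\dots,z_J)\in\Omega_1\times\dots\times\Omega_J$. Put $\Phi=(\varphi,r)$.

**Theorem 1.** Let $\hat z$ be a local solution of the basic problem. Suppose that $\Phi$ is continuous near $\hat z$ and Fréchet differentiable at $\hat z$, and that $(\mathcal P_j,E_j)$ is a fibre approximation to $\Omega_j$ at $\hat z_j$. Then there is a nonzero $\chi=(\mu,\psi)\in\mathbb R\times\mathbb R^d$ with $\mu\le0$ such that the blocks $\nu_j=(p_j,q_j)$ of $\chi\Phi'(\hat z)$ satisfy
$$q_j\in N_j,\qquad \nu_jP_j\in E_j(q_j)^\circ\ \text{ for some }P_j\in\mathcal P_j,\qquad j=1,\dots,J. \tag{2.4}$$

*Proof.* Let $B$ be the closed unit ball of $\mathbb R^{1+d}$. Regard $\nu_j$ as a linear function of $\chi\in B$, and set
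$$l_j(\chi,b)=\min_{P\in\mathcal P_j}\nu_j(\chi)Pb .$$
This function is continuous, and it is positively homogeneous and superadditive in $b$. Let $Z$ be the compact set of unit vectors $\chi$ with $\mu\le0$ and $q_j(\chi)\in N_j$ for all $j$.

Suppose the theorem is false, and take $\bar\chi\in Z$. For some $j$ the compact convex set $\nu_j(\bar\chi)\mathcal P_j$ misses $E_j(q_j(\bar\chi))^\circ$. Separation gives $\bar b\in E_j(q_j(\bar\chi))$ with $l_j(\bar\chi,\bar b)>0$. Extend $\bar b$ to a continuous selection $b(\chi)\in E_j(q_j(\chi))$ on $B$, and multiply it by the positive part of $l_j(\chi,b(\chi))$. For the new selection, $l_j$ is nonnegative on $B$ and positive near $\bar\chi$.

Cover $Z$ by finitely many such neighbourhoods, add the selections belonging to the same index, and rescale. We obtain continuous $b_j(\chi)\in E_j(q_j(\chi))$ with
$$l_j(\chi,b_j(\chi))\ge0\ \text{ on }B,\qquad L(\chi):=\sum_j l_j(\chi,b_j(\chi))>3\ \text{ on }Z .$$
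If $Z$ is empty, take $b_j=0$. By compactness there is $\eta\in(0,1/(J+3))$ such that $L(\chi)>3$ for every unit vector satisfying
$$\mu<\eta,\qquad \operatorname{dist}(q_j(\chi),N_j)<\eta\ \text{ for all }j. \tag{2.5}$$

Apply Definition 2 to $\nu_j,b_j,\eta$, and let $w_t=(w_{1,t},\dots,w_{J,t})$ collect the resulting maps. With $\mu^+=\max(\mu,0)$, define the continuous map
$$\Theta_t(\chi)=\frac{\Phi(\hat z+tw_t(\chi))-\Phi(\hat z)}{t}+\bigl(1+3\eta^{-2}\mu^+,\,0\bigr).$$
Since the $w_t$ are uniformly bounded,
$$\chi\Theta_t(\chi)=\sum_j\nu_jw_{j,t}+\mu+3\eta^{-2}(\mu^+)^2+o(1) \tag{2.6}$$
uniformly on $B$ as $t\downarrow0$. By (2.2) every term of the sum is at least $-\eta$. For a unit vector $\chi$ there are three cases.

- If (2.5) holds, the sum exceeds $3-J\eta>2$.
- If $\operatorname{dist}(q_j,N_j)\ge\eta$ for some $j$, then by (2.3) the sum is at least $1/\eta-J\eta>2$.
- If $\mu\ge\eta$, the sum exceeds $-1$, and $\mu+3\eta^{-2}(\mu^+)^2>3$.

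As $\mu\ge-1$, the right side of (2.6) is at least $1+o(1)$ in each case. Hence $\Theta_t$ has a zero $\chi$ for every small $t$. The point $z=\hat z+tw_t(\chi)$ is then feasible and $\varphi(z)\le\varphi(\hat z)-t$. This contradicts local optimality. □

We next construct fibre approximations for two classes of sets. The first class has one selection.

**Definition 3.** Let $C\subset\mathbb R^n$ be a closed convex cone. A *selection of $\Omega$ at $\hat z$ along $C$, with derivative $M$,* is a continuous map $e\mapsto(\zeta(e),\sigma(e))\in\Omega$, defined for small $e\in C$, such that
$$\zeta(e)=\hat x+e+o(|e|),\qquad \sigma(e)=\hat y+Me+o(|e|).$$

**Definition 4.** Given such a selection, a cone field $E$ with values contained in $C$ is a *persistence field* if it has the following property. For each $\bar q\notin N$ there are $\delta>0$ and a continuous map $y(q,e)\in\Omega(\zeta(e))$, defined for $|q-\bar q|<\delta$, $e\in E(q)$, $|e|<\delta$, such that $\bar q\,(y(\bar q,0)-\hat y)>0$.

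Thus, when $q$ violates the maximum condition, some point that exhibits the violation must survive state variations in $E(q)$. This point may depend on $q$.

**Proposition 1.** Let $\Omega$ have a selection at $\hat z$ along $C$ with derivative $M$, and let the fibres $\Omega(\zeta(e))$ be convex for small $e\in C$. If $E$ is a persistence field and $P=\binom IM$, then $(\{P\},E)$ is a fibre approximation.

*Proof.* Let $\eta,B,\nu,b$ be as in Definition 2, and let $B'\subset B$ be the compact set on which $\operatorname{dist}(q,N)\ge\eta$. After decreasing $\delta$ in Definition 4, we may assume that $y(q,e)$ is bounded and that $q(y(q,e)-\hat y)$ is bounded below by a positive constant.

Choose finitely many such maps $y_i$, with data $\bar q_i,\delta_i$ and lower bounds $\kappa_i>0$, so that the open sets $O_i=\{|q-\bar q_i|<\delta_i\}\subset B$ cover $B'$. Choose continuous functions $\theta_i\ge0$ on $B$, supported in $O_i$, with
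$$\sum_i\theta_i\kappa_i\ge1/\eta+1+\max_B|\nu Pb|\quad\text{on }B'.$$
For small $t$ put
$$x_t=\zeta(tb),\qquad y_t=\Bigl(1-t\sum_i\theta_i\Bigr)\sigma(tb)+t\sum_i\theta_i\,y_i(q,tb).$$
These maps are continuous on $B$, and $y_t\in\Omega(x_t)$ by convexity. Uniformly on $B$,
$$w_t:=\frac{(x_t,y_t)-\hat z}{t}=Pb+\Bigl(0,\sum_i\theta_i\bigl(y_i(q,tb)-\hat y\bigr)\Bigr)+o(1).$$
So the $w_t$ are uniformly bounded and $\nu w_t\ge\nu Pb+\sum_i\theta_i\kappa_i-o(1)$. This gives (2.2) and (2.3). □

Two degenerate cases will be useful. If $m=0$, Definition 3 says that $C$ is a *tent* of $\Omega$ at $\hat x$ in the sense of Boltyanskii. We may then take $E=C$, and (2.4) reads $p\in C^\circ$. If $n=0$ and $\Omega$ is convex, we may take $C=E=\{0\}$, and (2.4) reads $q\in N$.

The second class consists of the graphs of maximal monotone operators $T$ on $\mathbb R^m$. The values of $T$ are closed and convex. By Minty's theorem [15], the resolvent $R=(I+T)^{-1}$ is defined everywhere and $2R-I$ is nonexpansive. Let $\partial R$ denote Clarke's generalized Jacobian.

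**Proposition 2.** Let $\Omega$ be the graph of a maximal monotone operator $T$. Then
$$\mathcal P=\Bigl\{\tbinom{S}{I-S}: S\in\partial R(\hat x+\hat y)\Bigr\},\qquad E\equiv\mathbb R^m$$
form a fibre approximation to $\Omega$ at $\hat z$.

*Proof.* Translate $\hat z$ to the origin. The Lipschitz map $\Psi(a)=(R(a),a-R(a))$ takes values in $\Omega$. It satisfies $\partial\Psi(0)=\mathcal P$, and $\Psi(y)=(0,y)$ for $y\in T(0)$.

Given $\eta,B,\nu,b$ and a constant $\rho>0$, put $y_t=\Pi_{T(0)/t}(\rho q)$. As $t\downarrow0$, the convex sets $T(0)/t$ increase and their union is dense in $N^\circ$. Projections are nonexpansive, so $y_t\to\rho\,\Pi_{N^\circ}q$ uniformly on $B$. By Moreau's decomposition, $q\,\Pi_{N^\circ}q=\operatorname{dist}(q,N)^2$.

Set $w_t=\Psi(ty_t+tb)/t$. These maps are continuous and uniformly bounded, and $\Psi(ty_t)=(0,ty_t)$. The mean value theorem and the upper semicontinuity of the generalized Jacobian [16, Propositions 2.6.5 and 2.6.2] give
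$$\operatorname{dist}\bigl(w_t-(0,y_t),\,\mathcal Pb\bigr)\to0$$
uniformly on $B$. Therefore
$$\nu w_t\ge\min_{P\in\mathcal P}\nu Pb+\rho\operatorname{dist}(q,N)^2-o(1).$$
For $\rho$ large enough this yields (2.2) and (2.3). □

## 3. DISCRETE OPTIMAL CONTROL PROBLEM

For a fixed number $K$ of stages we minimize
$$\sum_{k=0}^{K-1}h_k(x_k,u_k) \tag{3.1}$$
subject to
$$x_{k+1}=f_k(x_k,u_k),\qquad u_k\in U_k(x_k),\qquad k=0,\dots,K-1, \tag{3.2}$$
$$x_k\in A_k\subset\mathbb R^n,\qquad k=0,\dots,K. \tag{3.3}$$
The sets $U_k(x)$ may be empty for some $x$. Let $(\hat x,\hat u)$ be optimal among the admissible processes with trajectories near $\hat x$. Define
$$G_k(x)=\{(a,f_k(x,u)): u\in U_k(x),\ a\ge h_k(x,u)\},\qquad \hat v_k=(h_k(\hat x_k,\hat u_k),\hat x_{k+1}),$$
$$\Omega_k=\{(x,v): x\in A_k,\ v\in G_k(x)\},\qquad k<K.$$
Let $N_k$ be the cone (2.1) for $\Omega_k$ at $(\hat x_k,\hat v_k)$.

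**Assumption 1.** For $k=0,\dots,K$ the set $A_k$ has a tent $C_k$ at $\hat x_k$. That is, $C_k$ is a closed convex cone, and there is a continuous map $\zeta_k(e)=\hat x_k+e+o(|e|)\in A_k$ defined for small $e\in C_k$.

**Assumption 2.** For $k<K$ the sets $G_k(x)$ are convex for $x\in A_k$ near $\hat x_k$.

This is the directional convexity assumed in [1], required here only locally.

**Assumption 3.** For $k<K$ there is a continuous map $\sigma_k(e)\in G_k(\zeta_k(e))$, defined for small $e\in C_k$, with $\sigma_k(e)=\hat v_k+M_ke+o(|e|)$ for some matrix $M_k$.

The tent need not be maximal, so a selection that exists on only one side of a switching surface is allowed. No further assumption is made on $f_k$, $h_k$ or $U_k$. Information about the other controls enters through a persistence field, which we now construct.

Fix $k$. Say that $v\in G_k(\hat x_k)$ *persists* on a closed convex cone $C\subset C_k$ if there is a continuous map $v(e)\in G_k(\zeta_k(e))$, defined for small $e\in C$, with $v(0)=v$. Every point persists on $\{0\}$.

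Choose a set $V_k\subset G_k(\hat x_k)\setminus\{\hat v_k\}$ such that every $\pi\notin N_k$ satisfies $\pi(v-\hat v_k)>0$ for some $v\in V_k$. The whole set $G_k(\hat x_k)\setminus\{\hat v_k\}$ is always a possible choice. For each $v\in V_k$ choose a cone $C_k(v)$ on which $v$ persists. For $\varepsilon>0$ put
$$E_k^\varepsilon(\pi)=C_k\cap\bigcap\bigl\{C_k(v): v\in V_k,\ \pi(v-\hat v_k)>-\varepsilon|v-\hat v_k|\bigr\},$$
and define
$$E_k(\pi)=\operatorname{cl}\bigcup_{\varepsilon>0}E^\varepsilon_k(\pi). \tag{3.4}$$

**Proposition 3.** Under Assumptions 1 and 3, formula (3.4) defines a persistence field for $\Omega_k$.

*Proof.* The cones $E_k^\varepsilon(\pi)$ increase as $\varepsilon\downarrow0$, so $E_k(\pi)$ is a closed convex cone. If $|\pi'-\pi|<\varepsilon/2$, then $E_k^\varepsilon(\pi)\subset E_k^{\varepsilon/2}(\pi')$. This proves lower semicontinuity.

Given $\bar\pi\notin N_k$, take $v\in V_k$ with $\bar\pi(v-\hat v_k)>0$. The same inequality holds for $\pi$ near $\bar\pi$, and hence $E_k(\pi)\subset C_k(v)$ for these $\pi$. The map $(\pi,e)\mapsto v(e)$ satisfies Definition 4. □

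## 4. MAXIMUM PRINCIPLE FOR GENERAL CONTROL PROBLEMS

**Transcription.** Write $v_k=(a_k,s_k)\in\mathbb R\times\mathbb R^n$. Consider the basic problem with blocks $(x_k,v_k)\in\Omega_k$ for $k<K$, a last block $x_K\in A_K$, and
$$\varphi=\sum_{k<K}a_k,\qquad r=(s_k-x_{k+1})_{k<K}. \tag{4.1}$$
Each feasible point gives an admissible process with the same trajectory and with cost at most $\varphi$. The optimal process therefore gives a local solution of (4.1).

**Approximation of the constraints.** Under Assumptions 1–3, Proposition 1 applies to $\Omega_k$ with the selection $(\zeta_k,\sigma_k)$ and any persistence field $E_k$. It also applies to $A_K$ with the tent $C_K$.

**Optimality conditions.** For multipliers $\mu,\lambda_1,\dots,\lambda_K$ put $\lambda_0=0$, $\pi_k=(\mu,\lambda_{k+1})$ and
$$H_{k+1}(x,u)=\mu h_k(x,u)+\lambda_{k+1}f_k(x,u).$$

**Theorem 2.** Let $(\hat x,\hat u)$ be optimal for (3.1)–(3.3), and let Assumptions 1–3 hold. For $k<K$ let $E_k$ be any persistence field for $\Omega_k$, for example (3.4). Then there are $\mu\le0$ and vectors $\lambda_1,\dots,\lambda_K,\beta_0,\dots,\beta_K$ with the following properties.

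(a) $(\mu,\lambda_1,\dots,\lambda_K)\ne0$.

(b) $\lambda_k=\pi_kM_k-\beta_k$ for $k<K$, and $\lambda_K=-\beta_K$.

(c) For every $k<K$,
$$H_{k+1}(\hat x_k,\hat u_k)=\max_{u\in U_k(\hat x_k)}H_{k+1}(\hat x_k,u).$$

(d) $\beta_k\in E_k(\pi_k)^\circ$ for $k<K$, and $\beta_K\in C_K^\circ$.

*Proof.* Apply Theorem 1 to (4.1), and write $\chi=(\mu,\lambda_1,\dots,\lambda_K)$. This gives (a). For $k<K$ the corresponding block of $\chi\Phi'$ is $(-\lambda_k,\pi_k)$, and the last block is $-\lambda_K$. The inclusion $\pi_k\in N_k$ gives (c). The second part of (2.4) says that $\pi_kM_k-\lambda_k\in E_k(\pi_k)^\circ$ and $-\lambda_K\in C_K^\circ$. These are (b) and (d). □

For the field (3.4), condition (d) is a complementary slackness condition between the loss of a control and its Hamiltonian gap.

**Corollary 1.** Take the multipliers of Theorem 2 for the fields (3.4), and fix $k<K$.

(i) Suppose there is $\varepsilon>0$ such that $\pi_k(v-\hat v_k)\le-\varepsilon|v-\hat v_k|$ for all $v\in V_k$ with $C_k(v)\ne C_k$. Then $\beta_k\in C_k^\circ$. In particular this holds if $\pi_k\in\operatorname{int}N_k$.

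(ii) Suppose that $V_k$ is finite and that $C_k$ and the $C_k(v)$ are polyhedral. Then
$$\beta_k=\beta_k^0+\sum_{v\in V_k}\beta_k^v,\qquad \beta_k^0\in C_k^\circ,\qquad \beta_k^v\in C_k(v)^\circ,$$
where $\beta_k^v=0$ whenever $\pi_kv<\pi_k\hat v_k$.

*Proof.* In case (i), $E_k^\varepsilon(\pi_k)=C_k$. In case (ii), since $\pi_k\in N_k$, the cone $E_k(\pi_k)$ is the intersection of $C_k$ with those $C_k(v)$ for which $\pi_kv=\pi_k\hat v_k$. The dual cone of a finite intersection of polyhedral cones is the sum of their dual cones. □

**Corollary 2.** Theorem 2 implies [1, Theorem 3].

*Proof.* The hypotheses of [1] are smooth data, directional convexity, a locally smooth selection through every admissible pair, and conical approximations $\tilde C_k$ of the first kind. The last condition means that small simplices spanned at $\hat x_k$ by linearly independent vectors of $\tilde C_k$ lie in $A_k$.

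Choose finitely generated cones $C_k\subset\tilde C_k$. Each is a finite union of simplicial cones, so Assumption 1 holds with $\zeta_k(e)=\hat x_k+e$. The prescribed selection $\hat\omega_k$ through $(\hat x_k,\hat u_k)$ gives Assumption 3, and $\pi_kM_k$ is the gradient of $H_{k+1}(x,\hat\omega_k(x))$ at $\hat x_k$. The other selections show that every point of $G_k(\hat x_k)$ persists on $C_k$. Hence we may take $E_k\equiv C_k$.

The sets of unit vectors $(\mu,\lambda)$ satisfying (b)–(d) with $\mu\le0$ are nonempty and compact, and they decrease as the cones $C_k$ grow. So they have a common element. For this element $\beta_k\in\tilde C_k^\circ$ for all $k$, which is the conclusion of [1]. □

**Remark 1.** One could enforce (c) by allowing only those state variations on which all comparison points persist. This would give only $\beta_k\in(\bigcap_vC_k(v))^\circ$. That dual cone is the whole space as soon as one point persists only on $\{0\}$, and the adjoint equation then says nothing. Theorem 2 retains in the intersection only the points that tie, exactly or asymptotically, with the optimal one.

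## 5. MAXIMUM PRINCIPLE FOR EXPLICIT CONTROL PROBLEMS

We now let $u=(\xi,y)$ and
$$U_k(x)=W_k\times T_k(c_k(x)), \tag{5.1}$$
where $W_k$ is convex and $T_k$ is maximal monotone. Subdifferentials of closed proper convex functions, normal cone mappings of closed convex sets, and solution mappings of linearly perturbed convex programs are examples of $T_k$. In this section optimality may be local with respect to both states and controls. Assumptions 2 and 3 are replaced by the following one.

**Assumption 4.** The functions $f_k,h_k$ are continuous near $(\hat x_k,\hat u_k)$ and differentiable at that point, and $c_k$ is continuous near $\hat x_k$ and differentiable there. Moreover, $f_k(\hat x_k,\cdot)$ is affine and $h_k(\hat x_k,\cdot)$ is convex.

Put $\hat c_k=c_k(\hat x_k)$ and $R_k=(I+T_k)^{-1}$. From now on $N_k$ denotes the normal cone to $T_k(\hat c_k)$ at $\hat y_k$. For $q\in N_k$, let $F_k(q)$ be the smallest face of $N_k$ containing $q$.

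**Definition 5.** The operator $T_k$ is *conical* at $(\hat c_k,\hat y_k)$ if $F_k$ is lower semicontinuous on $N_k$ and, for small $e$ and $w$,
$$\hat y_k+w\in T_k(\hat c_k+e)\iff e\in N_k,\quad w\in N_k^\circ,\quad ew=0. \tag{5.2}$$

The subdifferential $T$ of a polyhedral convex function is conical at every point $(\hat c,\hat y)$ of its graph. Indeed, for small $e$, the set $T(\hat c+e)$ consists of the maximizers of $y\mapsto ey$ over the polyhedron $T(\hat c)$. Near $\hat y$ this polyhedron coincides with $\hat y+N^\circ$, which gives (5.2). Also $F(q')\supset F(q)$ for $q'\in N$ near $q$.

The normal cone mappings of the second-order cone and of the positive semidefinite cone are conical at the origin. For the first, the nonzero proper faces are the boundary rays. For the second, $F(q)=\{qZq: Z\succeq0\}$. Lower semicontinuity is clear in both cases.

**Theorem 3.** Let $(\hat x,\hat u)$ be optimal for (3.1)–(3.3) with the regions (5.1), and let Assumptions 1 and 4 hold. Then there are $\mu\le0$, vectors $\lambda_1,\dots,\lambda_K,\gamma_0,\dots,\gamma_{K-1}$, and $\beta_k\in C_k^\circ$ for $k=0,\dots,K$, with the following properties.

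(a) $(\mu,\lambda,\gamma)\ne0$.

(b) $\lambda_K=-\beta_K$, and for $k<K$
$$\lambda_k=\frac{\partial H_{k+1}}{\partial x}(\hat x_k,\hat u_k)-\gamma_kc_k'(\hat x_k)-\beta_k .$$

(c) For $k<K$, the control $\hat u_k$ maximizes $H_{k+1}(\hat x_k,\cdot)$ over $U_k(\hat x_k)$. In particular,
$$q_k:=\frac{\partial H_{k+1}}{\partial y}(\hat x_k,\hat u_k)\in N_k .$$

(d) For $k<K$ there is $S_k\in\partial R_k(\hat c_k+\hat y_k)$ with $\gamma_kS_k+q_k(I-S_k)=0$. In particular, $\gamma_kq_k\le0$.

At any prescribed collection of stages where $T_k$ is conical at $(\hat c_k,\hat y_k)$, condition (d) may be replaced by

(d′) $\gamma_k\in F_k(q_k)^\circ$.

*Proof.* Consider the basic problem with blocks $x_k\in A_k$, $\xi_k\in W_k$ and $(c^k,y_k)\in\operatorname{gph}T_k$, with cost (3.1), and with the equations
$$f_k(x_k,u_k)-x_{k+1}=0,\qquad c^k-c_k(x_k)=0 .$$
Denote their multipliers by $\lambda_{k+1}$ and $\gamma_k$. Use the two degenerate cases of Proposition 1 for the blocks $x_k$ and $\xi_k$, and Proposition 2 for the blocks $(c^k,y_k)$.

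Theorem 1 gives (a), and its conditions for the blocks $x_k$ give (b). It also shows that $\partial H_{k+1}/\partial\xi$ is normal to $W_k$ at $\hat\xi_k$ and that $q_k\in N_k$. Since $H_{k+1}(\hat x_k,\cdot)$ is concave, (c) follows.

The block of $\chi\Phi'$ belonging to $(c^k,y_k)$ is $(\gamma_k,q_k)$, so (2.4) gives the equation in (d). This equation can be written as
$$(\gamma_k-q_k)(2S_k-I)=-(\gamma_k+q_k).$$
Since $\|2S_k-I\|\le1$, we get $|\gamma_k+q_k|\le|\gamma_k-q_k|$, that is, $\gamma_kq_k\le0$.

At a conical stage use Proposition 1 instead, and omit the index $k$. By (5.2), the map $e\mapsto(\hat c+e,\hat y)$ is a selection along $N$ with derivative zero. Define the cone field
$$E(q)=F(\Pi_Nq).$$
By Moreau's decomposition, the face $N\cap(\Pi_{N^\circ}q)^\perp$ of $N$ contains $\Pi_Nq$. It therefore contains $E(q)$.

Given $\bar q\notin N$, choose $\varepsilon>0$ small. By (5.2),
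$$y(q,e):=\hat y+\varepsilon\,\Pi_{N^\circ}q\in T(\hat c+e)$$
for $q$ near $\bar q$ and small $e\in E(q)$. Moreover, $\bar q(y(\bar q,0)-\hat y)=\varepsilon\operatorname{dist}(\bar q,N)^2>0$. Thus $E$ is a persistence field. Since $q_k\in N_k$, condition (2.4) becomes (d′). □

**Remark 2.** If $T_k$ is single-valued and continuously differentiable near $\hat c_k$, then (d) reads $\gamma_k=-q_kT_k'(\hat c_k)$, and (b) is the classical adjoint equation. If $T_k$ is the normal cone mapping of the nonnegative orthant and $\hat c_k=\hat y_k=0$, then (c) and (d) give $q_k^i\ge0$ and $\gamma_k^iq_k^i\le0$ for each coordinate $i$. This is Harder's condition [10].

Under Harder's hypotheses, (d′) for polyhedral subdifferentials can also be derived from his theorem, by writing $T_k$ as a system of scalar complementarity relations. The additions made here are the nonpolyhedral cases and the converse below.

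Recall that $\nu$ is a *Fréchet normal* to a set at $z$ if $\nu(z'-z)\le o(|z'-z|)$ for $z'$ in the set. A *limiting normal* at $\hat z$ is a limit of Fréchet normals at points tending to $\hat z$.

**Theorem 4.** Let $T$ be the subdifferential of a polyhedral convex function, and let $\hat y\in T(\hat c)$. Take any $q\in N$ and $\gamma\in F(q)^\circ$.

(i) The pair $(\gamma,q)$ is a limiting normal to the graph of $T$ at $(\hat c,\hat y)$.

(ii) There is a one-stage problem of the form (5.1), with $T_0=T$, affine data and polyhedral state constraints, that has an optimal process through $(\hat c,\hat y)$ with the following property. For all multipliers satisfying (a)–(c) of Theorem 3, with the tangent cones as tents, $(\gamma_0,q_0)$ is a positive multiple of $(\gamma,q)$.

*Proof.* Translate $(\hat c,\hat y)$ to the origin. Fix a finite set of generators of $N$, and let $g_1,\dots,g_\ell$ be those outside $F(q)$. Faces of polyhedral cones are exposed. So there is $y^0\in N^\circ$ with $qy^0=0$ and $g_iy^0<0$ for all $i$.

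Suppose that $(c,y)$ is small, $y\in T(c)$, and $g_iy<0$ for all $i$. By (5.2), $c$ is a nonnegative combination of the generators, $y\in N^\circ$, and $cy=0$. No $g_i$ can occur in this combination, so $c\in F(q)$. Consequently
$$\gamma c+qy\le0. \tag{5.3}$$
For small $\tau>0$, inequality (5.3) holds on the graph near $(0,\tau y^0)$, with equality at that point. Hence $(\gamma,q)$ is a Fréchet normal there. Letting $\tau\downarrow0$ proves (i).

For (ii), take the unconstrained initial state $x_0=(c,s)$ with $s\in\mathbb R$, the control $y\in T(c)$, the cost $h_0=-s$, and
$$x_1=(\gamma c+qy-s,\ -g_1y-s,\ \dots,\ -g_\ell y-s)\in A_1=\mathbb R_+^{\ell+1}.$$
Both states can be placed in one space by adding unconstrained dummy coordinates. By (5.3), no small admissible process has $s>0$. The zero process is therefore optimal.

Condition (b) gives $\lambda_1=(\alpha_0,\dots,\alpha_\ell)\ge0$, $\sum_i\alpha_i=-\mu$ and $\gamma_0=\alpha_0\gamma$. Condition (c) gives
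$$q_0=\alpha_0q-\sum_{i\ge1}\alpha_ig_i\in N .$$
Multiplying by $y^0\in N^\circ$ forces $\alpha_i=0$ for $i\ge1$. Finally, (a) forces $\alpha_0>0$. □

Thus, for polyhedral subdifferentials, Mordukhovich's adjoint inclusion and the maximum condition hold with one multiplier, even where inner semicontinuity fails. Moreover, every cone of pairs $(\gamma,q)$ that can accompany (a)–(c) in all problems contains the cone described by $q\in N$ and (d′).

## 6. EXAMPLES

**Example 1.** For general convex regions, the limiting adjoint inclusion cannot be combined with the maximum condition. Let $K=1$, $A_0=[-1,1]$, $A_1=\{0\}$, $h_0=-u^1$, $f_0=u^2$, and
$$U_0(x)=\{|x|\}\times\begin{cases}[x,1],&x>0,\\ [-1,1],&x=0,\\ [-1,x],&x<0.\end{cases}$$
This region has a closed graph and nonempty compact convex values on $A_0$. The zero process is the only admissible one, so it is optimal.

The maximum condition forces $\lambda_1=0$, and we may then take $\mu=-1$. The limiting adjoint inclusion would require $(0,1,0)$ to be a limiting normal to the graph of $U_0$ at the origin.

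At every nearby point of the graph, however, one of the directions $(1,1,1)$ and $(-1,1,-1)$ is feasible. Every limiting normal therefore has a nonpositive product with one of them, whereas $(0,1,0)$ has product $1$ with both. Inner semicontinuity thus cannot be deleted from the principle of [6] without changing the adjoint condition. Theorem 2 makes such a change, and it applies here with $C_0=[0,\infty)$ and the selection $u=(x,x)$.

**Example 2.** Requiring one multiplier for (c) and (d) is stronger than requiring one for each. Let
$$D=\{c\in\mathbb R^3: c^1\ge|(c^2,c^3)|\},$$
and let $T$ be its normal cone mapping. Take $K=1$, a free initial state $x_0=(c,s)$, the control $y\in T(c)$, the cost $h_0=-s$, and
$$x_1=(y^2-s,\ c^1+y^1-s)\in\mathbb R^2_+ ,$$
where superscripts denote coordinates. We test the zero process.

The theorem of [1] does not apply, because $T(0)=-D$ while $T(c)=\{0\}$ in the interior of $D$. The region is also not polyhedral. Conditions (a) and (b) of Theorem 3 give, after normalization,
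$$\mu=-1,\qquad \lambda_1=(1-\alpha,\alpha),\qquad \gamma_0=(\alpha,0,0),\qquad q_0=(\alpha,1-\alpha,0),$$
with $0\le\alpha\le1$.

For $\alpha=0$, the pair $(\gamma_0,q_0)$ is a Fréchet normal at every point $(c,0)$ with $c\in\operatorname{int}D$. It also satisfies (d) with $S_0=I$. So the process passes both the limiting test and the Clarke test. For $\alpha\ge\frac12$ we have $q_0\in D$, so the process passes the maximum condition as well.

But (c) requires $\alpha\ge\frac12$, while (d) requires $\gamma_0q_0=\alpha^2\le0$. Theorem 3 therefore shows that the process is not optimal. Indeed,
$$c=(2t,2t,0),\qquad y=(-t,t,0),\qquad s=t$$
is admissible and has cost $-t$ for every $t>0$.

## 7. CONCLUSIONS

Under directional convexity, with tents for the state constraints, one selection through the optimal point suffices for a discrete maximum principle. The region may otherwise be discontinuous. The maximum is taken over the whole region, and a control that can be lost affects the adjoint equation only through an exact or asymptotic tie in the Hamiltonian. When no control can be lost, Doležal's theorem is recovered.

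For maximal monotone regions satisfying Assumption 4, no selection is required. For polyhedral subdifferentials the refined adjoint condition is best possible and implies the limiting adjoint inclusion. We have not proved that the limiting inclusion can accompany the maximum condition for every maximal monotone operator. Example 1 shows that it cannot do so for every convex-valued region.
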